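# Tricritical Points in Finite-Dimensional Ising Magnets with Frustrated Bonds and Discrete Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising model on $\mathbb Z^d$ is considered with three ingredients: nearest-neighbour random bonds of both signs obeying Dobrushin's high-temperature condition, a trimodal random field, and a sufficiently spread-out ferromagnetic interaction of resolvent type decaying as $|x|^{-d-\alpha}$. For every $n\ge2$ and $0<\alpha\le c_n\sqrt d$, the quenched free energy is shown to be given exactly by a Curie–Weiss variational formula with a $C^n$ potential, on compact parameter ranges at positive temperature. No infinite-range limit is taken. In high dimensions the condition allows any prescribed power-law decay, including the range $\alpha>2$ that is regarded as short-ranged.

For $\alpha\le c_{10}\sqrt d$ and sufficiently weak random bonds, the formula describes the ferromagnetic boundary. The transition is continuous, with classical exponents, when the field dilution satisfies $p_0\ge1/3$. For $p_0$ below, and bounded away from, $8/33$, a tricritical point separates continuous from first-order transitions. A fourth-order critical point occurs near $p_0=8/33$.

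## 1. Introduction

Competing bonds and random fields are the two standard forms of quenched disorder in a magnet. Most of what is known about their multicritical behaviour comes from infinite-range models.

For the random-field Ising model [1], mean-field theory predicts that the order of the transition depends on the law of the field. Aharony [2] found a tricritical point for bimodal fields. The trimodal law is

$$h_x=h_0\xi_x,\qquad \mathbb P(\xi_x=0)=p_0,\qquad \mathbb P(\xi_x=\pm1)=\tfrac12(1-p_0). \tag{1.1}$$

Here the tricritical point is removed by dilution, at $p_0=1/4$ according to Mattis [3] and at $p_0\approx0.24$ according to Kaufman, Klunzinger and Khurana [4]. Numerical work has long been divided on whether it exists in finite dimensions [5].

Rigorous work on the lattice model has mainly concerned the presence or absence of order [6–8]. Without disorder, Gunaratnam, Krachun and Panagiotis [9] proved that the Blume–Capel transition changes its order. Bauerschmidt, Lohmann and Slade [10] constructed the tricritical point of the weakly coupled three-dimensional $\varphi^6$ model. Mean-field first-order transitions have been transferred to finite range by reflection positivity [11]. We know of no published construction of a tricritical point for summable interactions in independent random fields.

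De Araújo, Nobre and da Costa [12] combined both kinds of disorder in the Sherrington–Kirkpatrick model with the fields (1.1). Within replica symmetry they found tricritical points, a dilution threshold and a fourth-order point. They pointed out that the relevance of such results to real magnets depends on their survival beyond infinite range. Three obstacles stand in the way of a proof. Frustration removes the usual correlation inequalities. Rare regions destroy analyticity. Finally, any fixed error in the free energy could conceal a weak first-order transition, so approximation by mean-field theory is not enough.

In the present work we prove an exact formula (Theorem 1). It holds for high-temperature random bonds and a spread-out ferromagnetic interaction with a power-law tail, of the resolvent form (2.4). The proof has three main ingredients.

- The Gaussian field that represents the ferromagnetic interaction satisfies the FKG inequality, although the spins do not.
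- A concentration inequality independent of the volume gives errors $\ell^{-cd}$ at length $\ell$. This is what permits large $\alpha$.
- An induction on scales bounds all the required derivatives in the presence of rare bistable regions.

Several tools are borrowed. The Gaussian representation of resolvent interactions goes back to Kac and Baker [13], and the mean-field step to Lebowitz and Penrose [14]. Restoring a power-law interaction scale by scale is the approach of Hutchcroft [15] to long-range percolation. Differentiating a Langevin flow follows Helffer and Sjöstrand, and the use of convex auxiliary fields follows Bauerschmidt and Bodineau [16]. Finite-size criteria for monotone systems and the tolerance of a few bad boxes come from [17].

In Section 2 we define the model and derive the formula for its free energy. In Section 3 we deduce the behaviour of the ferromagnetic boundary. Section 4 contains our conclusions.

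## 2. The Model and Multiscale Formalism

The spins $\sigma_x=\pm1$, $x\in\mathbb Z^d$, have the Hamiltonian

$$-\beta\mathcal H=\sum_{\langle xy\rangle}I_{xy}\sigma_x\sigma_y+\frac K2\sum_{x,y}J(x-y)\sigma_x\sigma_y+\sum_x(a\xi_x+H)\sigma_x , \tag{2.1}$$

where $a=\beta h_0$. The $\xi_x$ are independent with law (1.1). The nearest-neighbour bonds $I_{xy}$ are i.i.d., independent of the fields, and have any law such that

$$|I_{xy}|\le\bar I,\qquad 2d\tanh\bar I\le e^{-\nu},\qquad \nu>0. \tag{2.2}$$

Let $B(z,t)$ be the Euclidean ball with centre $z$ and diameter $t$, and let $|B|$ be its volume. For $\alpha>0$, $\lambda,R\ge1$ and $s\le\infty$, put

$$Q_s(x-y)=\lambda\int_R^{\max(s,R)}\frac{\alpha R^\alpha\,dt}{t^{1+\alpha}}\int_{\mathbb R^d}\frac{\mathbf 1\{x,y\in B(z,t)\}}{|B(z,t)|^2}\,dz . \tag{2.3}$$

Thus $Q_\infty(x)$ is proportional to $|x|^{-d-\alpha}$ for $|x|\ge R$. The ferromagnetic interaction is

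$$J=(1+\mathcal L)^{-1},\qquad (\mathcal L\phi)_x=\sum_y\big[\lambda e^{-\nu|x-y|}+Q_\infty(x-y)\big](\phi_x-\phi_y). \tag{2.4}$$

This is the law of a random walk stopped at an exponential time. It is positive, has total mass one, and is comparable to $|x|^{-d-\alpha}$ at infinity. Its entries are uniformly small for large $\lambda$ and $R$, so bonds $I_{xy}=\pm\bar I$ remain frustrated.

Let $F(H)=\lim|\Lambda|^{-1}\mathbb E\log Z_\Lambda$ be the quenched pressure of (2.1). Let $f(H)$ be its value at $K=0$, the pressure of the Edwards–Anderson model in the field (1.1). We write $\vartheta=(K,a,p_0)$.

**Theorem 1.** *For every $n\ge2$ there is $c_n>0$ with the following property. Let $d\ge1$ and $0<\alpha\le c_n\sqrt d$, assume (2.2), and fix $K_0,a_0\ge1$ and $\epsilon>0$. Take $\lambda$ large enough, and then $R$ large enough. There is a function $W(y;\vartheta)$, even in $y$, such that*

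$$F(H)=\max_{|m|\le1}\Big\{W(H+Km;\vartheta)-\frac K2m^2\Big\} \tag{2.5}$$

*for all $|H|\le1$ and $\vartheta\in[\frac12,K_0]\times[0,a_0]\times[0,1]$. For $|y|\le K_0+1$, the derivatives of $W-f$ in $(y,K,a)$ of orders $0,\dots,n$ exist, are jointly continuous in $(y,\vartheta)$, and are bounded by $\epsilon$.*

The rest of this section is the proof.

Constants $C,c$ may depend on everything fixed above, including $\lambda$, but not on $R$ or on the length scales. The exponents $C_n,C_n'$ depend only on $n$. Unmarked norms are supremum norms, and $P'$ denotes either one-sided derivative of a convex function $P$.

A quantity is *negligible* at length $s$ if it is at most $\exp(-s^c)$. We shall often use *interpolation*: if a function is negligible on an interval of length $s^{-C}$, and its $(j+1)$th derivative is at most $s^C$, then its $j$th derivative is negligible.

### Hidden ferromagnetism

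Set $\mu_s=\sum_x(Q_\infty-Q_s)(x)$ and $\mathcal A=1+\mathcal L+Q_\infty$. The off-diagonal entries of $\mathcal A$ are $-\lambda e^{-\nu|x-y|}$, and the rows of $\mathcal A-Q_s$ sum to $1+\mu_s$. For $1\le s<s'$, the matrix $Q_{s'}-Q_s$ is positive semidefinite with range at most $s'$, and

$$0\le (Q_{s'}-Q_s)(x)\le Cs^{-d},\qquad cs^{-\alpha}\le\mu_s\le C. \tag{2.6}$$

Let $\Lambda$ be a cube or a torus. On a cube we restrict all matrices. On a torus we use the torus distance and keep the diagonal of $\mathcal A$. Put

$$U(\phi)=\log\sum_{\sigma}\exp\Big[\sum_{\langle xy\rangle\subset\Lambda} I_{xy}\sigma_x\sigma_y+\sum_{x\in\Lambda}(a\xi_x+\sqrt K\phi_x)\sigma_x\Big].$$

Let $Q$ be symmetric with $0\le Q\le Q_\infty$ entrywise. The *system* with kernel $Q$ and field $v$ is the probability measure on $\mathbb R^\Lambda$ proportional to

$$\exp\big[-\tfrac12\phi\cdot(\mathcal A-Q)\phi+U(\phi)+v\cdot\phi\big]. \tag{2.7}$$

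We write $M_x=\langle\phi_x\rangle$, and say that the system has *scale $s$* if $Q=Q_s$. Let $P_s(h)$ be its limiting quenched pressure at $v\equiv h$. All these pressures are normalized by subtracting that of the Gaussian weight $e^{-\phi\cdot(\mathcal A-Q_\infty)\phi/2}$. Gaussian integration gives

$$F(H)=P_\infty(h)-h^2/2,\qquad h=H/\sqrt K. \tag{2.8}$$

By (2.2) and Dobrushin's comparison theorem [18], the following hold uniformly in $\phi$ and in the disorder:

- $|\partial_x\partial_yU|\le Ke^{-\nu|x-y|}/(1-e^{-\nu})$.
- Changing the bonds, fields or volume only at distance at least $r$ from $x$ changes $\partial_xU$ by at most $Ce^{-\nu r}$.

Take $\lambda\ge(K_0+1)/(1-e^{-\nu})$. Then all off-diagonal second derivatives of the exponent in (2.7) are nonnegative. Hence **every system, and each of its conditional measures, satisfies the FKG inequality**: increasing functions are positively correlated [19]. In particular, systems increase stochastically with $v$.

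Since $|\partial_xU|\le\sqrt K$, each system lies stochastically between the Gaussian measures with covariance $(\mathcal A-Q)^{-1}$ and means $(\mathcal A-Q)^{-1}(v\pm\sqrt K)$. This has three consequences.

- The variables $\phi_x-M_x$ have uniform Gaussian tails. Events of negligible probability therefore contribute negligibly to the expectations below.
- The $P_s$ are locally Lipschitz in $(h,\vartheta)$, uniformly in $s$, and converge locally uniformly to $P_\infty$. Moreover $|P_s'(h)|\le(|h|+\sqrt K)/(1+\mu_s)$.
- Let $\nabla$ denote differentiation in $(v,K,a)$, and measure derivatives as multilinear forms for the supremum norm. Since they are sums of joint cumulants,

$$\|\nabla^jM_x\|\le C\big(|\Lambda|(1+\|v\|)\big)^j,\qquad j\ge1. \tag{2.9}$$

Finally, FKG and the Cramér–Rao inequality give $\partial_hM_x\ge\operatorname{Var}\phi_x\ge1/\mathcal A_{00}$. All the pressures are thus uniformly convex in $h$.

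### Boundary conditions

The *$\pm$ systems* of scale $s$ in a cube $\Lambda$ have the fields $v\pm b$, where

$$b_x=s^2\exp\big[-\tfrac\nu2(\operatorname{dist}(x,\Lambda^c)-s)_+\big].$$

Their means are denoted by $M^\pm$, and $\Delta(\Lambda)$ is the value of $M^+-M^-$ at the centre.

**Lemma 1.** *Let $s$ be large, and let the cubes $\Lambda,\Lambda',\Lambda''$ have radius at most $s^C$.*

*(a) Suppose that a scale-$s$ system contains $\Lambda$ and has $|v_y|\le\sqrt s+\operatorname{dist}(y,\Lambda)/s$ for all $y$. Then $M_x^--e^{-s}\le M_x\le M_x^++e^{-s}$ for $x\in\Lambda$.*

*(b) Let $\Lambda\subset\Lambda'\subset\Lambda''$ be concentric, with radii differing by at least $s^4$, and let $\|v\|\le C$. Suppose that in $\Lambda''$ one has $M_y^+-M_y^-\le\rho$ for all $y$ within distance $2s$ of the boundary of $\Lambda'$. Then*

$$\Delta(\Lambda'')\le s^C\rho\,\Delta(\Lambda)+e^{-cs}.$$

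*Proof.* (a) Call a configuration outside $\Lambda$ *tempered* if $|\phi_y|\le s+\operatorname{dist}(y,\Lambda)$ for all $y$. The matrix $(\mathcal A-Q_s)^{-1}$ is the Green function of a walk killed at rate at least one, with mean displacement at most $Cs$. By the Gaussian bounds, the configuration is tempered except with probability $e^{-cs^2}$.

Conditioning on a tempered configuration adds to the exponent of the system in $\Lambda$ a function whose derivative in $\phi_x$ is at most $b_x$ in modulus. By FKG, the conditional measure lies between the $\pm$ systems.

(b) Couple the $\pm$ systems of $\Lambda''$ monotonically, and let $\tau^-\le\tau^+$ be their restrictions to $\Lambda''\setminus\Lambda'$. At a cost $e^{-cs}$, we may assume that both are tempered for $\Lambda'$, and drop the boundary field of $\Lambda''$ inside $\Lambda'$.

Let $\varphi(\tau)$ be the conditional mean of $\phi_x$ at the centre $x$. By FKG,

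$$0\le\partial_y\varphi\le\sum_{z\in\Lambda'}\big[2\lambda e^{-\nu|y-z|}+Q_s(y-z)\big]\operatorname{Cov}^\tau(\phi_x,\phi_z).$$

For tempered $\tau$ and $z\notin\Lambda$, condition further on the configuration outside $\Lambda$. As in (a), the covariance is then at most $s^C\Delta(\Lambda)+e^{-cs}$. The terms with $z\in\Lambda$ or $\operatorname{dist}(y,\Lambda')>2s$ contribute at most $e^{-cs}$. Integrate along the segment from $\tau^-$ to $\tau^+$ and take expectations. ∎

### Concentration

**Lemma 2.** *Consider a system with deterministic $Q$ and $v$. Let $w:\Lambda\to[0,1]$, $\sum_xw_x\le\mathcal N$ and $0<\eta\le1$. With respect to disorder and thermal fluctuations together,*

$$w\cdot\mathbb EM(v-2\eta)-\eta\mathcal N\le w\cdot\phi\le w\cdot\mathbb EM(v+2\eta)+\eta\mathcal N$$

*except with probability $4\exp(-c\eta^4\mathcal N)$. The constant $c$ does not depend on $\Lambda$ or $v$.*

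*Proof.* Put

$$X(t)=\log\langle e^{\eta w\cdot\phi}\rangle_{v+t},\qquad \bar X=\frac1\eta\int_0^\eta X(t)\,dt .$$

Let $d_z(t)=M_z(v+t+\eta w)-M_z(v+t)\ge0$. Then $X'=\sum_zd_z$, and the Gaussian bounds give

$$X(\eta)-X(0)\le\eta\, w\cdot[M(v+2\eta)-M(v)]\le C\eta\mathcal N .$$

Changing one disorder variable at $y$ adds to $U$ a function $Y$ with $|Y|\le C$ and $|\partial_zY|\le Ce^{-\nu|z-y|}$. It changes $X(t)$ by $\log\langle e^Y\rangle_{v+t+\eta w}-\log\langle e^Y\rangle_{v+t}$. By monotone coupling, the modulus of this change is at most

$$C\min\Big\{1,\sum_ze^{-\nu|z-y|}d_z(t)\Big\}.$$

For every realization of the disorder, the squares of the largest one-variable changes of $\bar X$ therefore sum to at most

$$C\eta^{-1}[X(\eta)-X(0)]\le C\mathcal N .$$

For a function of independent variables, such a pointwise bound implies $\mathbb P(\bar X>\mathbb E\bar X+t)\le e^{-t^2/(2C\mathcal N)}$ [20, Theorem 6.7].

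Now $X(0)\le\bar X$ and $\mathbb E\bar X\le\eta\, w\cdot\mathbb EM(v+2\eta)$. Take $t=\eta^2\mathcal N/2$ and apply Markov's inequality to $e^{\eta w\cdot\phi}$. The lower bound is symmetric. ∎

### The mean-field step

**Lemma 3.** *Let $s<s'\le\infty$ and $\mu=\mu_s-\mu_{s'}$. For all real $h$ and $u$,*

$$P_{s'}(h)\ge P_s(h+\mu u)-\mu u^2/2. \tag{2.10}$$

*For bounded $h$ and large $s$, equality holds up to $Cs^{-d/10}$ at some $u$ with $|u|\le(|h|+1+\sqrt K)/(1+\mu_{s'})$.*

*Proof.* It suffices to treat finite $s'$, on large tori. The exponents corresponding to the two sides of (2.10) differ by $\frac12(\phi-u)\cdot Q(\phi-u)\ge0$, where $Q=Q_{s'}-Q_s$. This proves (2.10). By Jensen's inequality, the gap is at most

$$\tfrac12\,\mathbb E\big\langle(\phi_0-u)\,(Q(\phi-u))_0\big\rangle_{s'} . \tag{2.11}$$

Let $\eta=s^{-d/5}$. By monotonicity there is $h'$ within $C\sqrt\eta$ of $h$ such that $P'_{s'}(h'+3\eta)-P'_{s'}(h'-3\eta)\le\sqrt\eta$. Take $u=P'_{s'}(h')$.

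Apply Lemma 2 with $w$ proportional to a row of $Q$ and $\mathcal N=Cs^d$. It bounds (2.11), at the field $h'$, by $C\sqrt\eta$. Returning from $h'$ to $h$ costs another $C\sqrt\eta$. ∎

Fix a large $\ell_0$, and put

$$\ell_k=\ell_0^{2^k},\qquad \varepsilon_k=\ell_k^{-d/100}.$$

A subscript $k$ on $P$ or $\mu$ will refer to the scale $\ell_k$. We shall have $R\ge\ell_0$ and $\alpha\le d/100$. Define the deficit

$$e_k(u)=P_\infty(h)-P_k(h+\mu_ku)+\mu_ku^2/2\ \ge0 .$$

**Lemma 4.** *There is $C_*$ such that, for each $|h|\le\sqrt2$ and each $\vartheta$ in the range of Theorem 1, some $u$ with $|u|\le u_0:=3+\sqrt{K_0}$ satisfies $e_k(u)\le C_*\varepsilon_k^4$ for all $k$.*

*Proof.* For a large $j$, Lemma 3 provides $u_j$ with $e_j(u_j)\le C\varepsilon_j^{10}$. Given $u_{k+1}$, apply that lemma between $\ell_k$ and $\ell_{k+1}$ at the field $h+\mu_{k+1}u_{k+1}$. Call the resulting point $u'$, and define

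$$\mu_ku_k=\mu_{k+1}u_{k+1}+(\mu_k-\mu_{k+1})u'.$$

All these points obey the stated bound on $|u|$. Completing the square gives

$$e_k(u_k)+\tfrac12\mu_{k+1}(u_k-u_{k+1})^2\le e_{k+1}(u_{k+1})+C\varepsilon_k^{10}.$$

Since $\mu_{k+1}\ge c\varepsilon_k^2$, we get $e_k(u_k)\le C\varepsilon_k^{10}$ and $|u_k-u_{k+1}|\le C\varepsilon_k^4$. Hence $e_k(u_j)\le C_*\varepsilon_k^4$ for all $k\le j$. Take a limit point as $j\to\infty$. ∎

Call a triple $(u,h,\vartheta_*)$ as in Lemma 4 an *equilibrium point*, and put $h_k=h+\mu_ku$. Let $|\vartheta-\vartheta_*|\le\rho$ and let $t$ be bounded. The inequality $e_k(u+t/\mu_k)\ge0$ gives

$$P_k(h_k+t)\le P_k(h_k)+ut+\frac{t^2}{2\mu_k}+C(\varepsilon_k^4+\rho). \tag{2.12}$$

By convexity, it follows that

$$|P_k'(h_k+t)-u|\le C\ell_k^\alpha\big(|t|+\varepsilon_k^2+\sqrt\rho\,\big). \tag{2.13}$$

Letting $k\to\infty$ shows that $u$ is a subgradient of $P_\infty$ at $h$.

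### Regularity at every scale

Let $\gamma\le1/100$ be a small number depending only on $n$, to be fixed at the end. Put $r_k=\varepsilon_k^\gamma$ and $\omega=9\sqrt d$.

Fix an equilibrium point. Let $\mathcal B_k(\rho)$ be the set of $(v,K,a)$ within supremum distance $\rho$ of $(h_k,K_*,a_*)$. A site $x$ is *$k$-good* if the $\pm$ systems of scale $\ell_k$, in the cube of radius $\ell_k^\omega$ around $x$, satisfy

$$M_x^+-M_x^-\le e^{-\sqrt{\ell_k}},\qquad \|\nabla^jM_x^+\|\le 1/r_k\quad(1\le j\le n+1) \tag{2.14}$$

throughout $\mathcal B_k(r_k)$. Otherwise it is *$k$-bad*. This property depends only on the disorder in that cube.

**Proposition 5.** *There is $c_n>0$ such that the following holds for $\alpha\le c_n\sqrt d$, large $\lambda$, and any sufficiently large fixed $\kappa$. If $\ell_0$, and then $R$, are large enough, then*

$$\mathbb P(x\text{ is }k\text{-bad})\le\ell_k^{-\kappa}$$

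*for all $k$, all equilibrium points, and all $p_0$ within $r_k$ of its equilibrium value.*

*Proof.* Step 5 will produce an exponent $C_n\ge10$. Choose $\theta=2^i$ with

$$200\,\omega C_n\le\gamma\theta\le400\,\omega C_n .$$

We require $\theta\alpha\le\gamma d/200$. This holds for $\alpha\le c_n\sqrt d$ with a suitable $c_n$. Take $R\ge\ell_i$.

*Initial scales.* For $k<i$ we have $Q_{\ell_k}=0$. Let $\mathcal G_{xy}=Ke^{-\nu|x-y|}/(1-e^{-\nu})$. Integration by parts and monotone coupling give

$$(\mathcal A-\mathcal G)(M^+-M^-)\le2b .$$

For large $\lambda$, the inverse of $\mathcal A-\mathcal G$ is nonnegative and decays exponentially. This proves the first part of (2.14).

The same argument applies at a scale $s$ equal to a small power of $\ell_k$, in a cube of radius $s^2$. By Lemma 1(a), $M_x^+$ differs negligibly from its counterpart in that cube. Interpolation and (2.9) bound its derivatives by $s^C\le1/r_k$. Thus all sites are $k$-good.

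*Notation for the induction.* Let $k\ge i$, and set

$$\ell=\ell_{k-i},\qquad L=\ell_k=\ell^\theta,\qquad \varepsilon=\varepsilon_{k-i},\qquad \delta=\varepsilon^\gamma,$$

$$h'=h_{k-i},\qquad Q=Q_L-Q_\ell,\qquad N=L^6\ell^d,\qquad \Omega=\ell^{2\omega d}.$$

Our choices ensure that

$$L^\alpha\le\delta^{-1/2},\qquad r_k\le\Omega^{-C_n}\le\varepsilon^{10},\qquad \ell^\omega\le L,\qquad 100LN\le L^\omega .$$

Note also that $h_k+uQ\mathbf 1=h'$.

From now on, "good", "bad" and "negligible" refer to the length $\ell$, and $\mathcal B=\mathcal B_{k-i}(\varepsilon)$. Let $V$ be the torus obtained by periodizing the disorder in the cube of radius $2L^\omega$ around the origin.

Call $\phi$ *$\rho$-flat* in a region if

$$\Big|\sum_{x\in B}(\phi_x-u)\Big|\le\rho|B|$$

for all balls $B$ in that region with diameter in $[\ell,L]$. Let $Q'$ be any part of $Q$, obtained by retaining some of the balls in (2.3). Flatness implies $|Q'(\phi-u)|\le C\rho$ at sites lying at least $L$ inside the region.

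*Step 1. Typical disorder.* We claim that the following three statements hold with probability at least $1-L^{-\kappa}$.

**(T1)** Let $\rho\in\{\varepsilon^5,2\varepsilon^4\}$ and $\|v-h_k\|\le\rho$, and let $K,a$ be within $2r_k$ of $K_*,a_*$. Then the scale-$L$ system on $V$ is $\rho/\delta$-flat except with negligible probability. The same holds for the $\pm$ systems in any cube of radius $5N$, within the concentric cube of radius $3N$.

**(T2)** Let $M^V$ be the mean of the scale-$\ell$ system on $V$. At $(K_*,a_*)$, every component of $Q[M^V(h'+\varepsilon)-M^V(h')]$ is at most $(1-\mu_L/\mu_\ell)\varepsilon+C\varepsilon^2/\delta$.

**(T3)** The bad sites of $V$ are covered by $3\theta$ cubes of radius $3\ell^\omega$.

For (T1), put $\eta=\ell^{-d/5}=\varepsilon^{20}$ and take a constant field $t$. Apply Lemma 1(a) to all the cubes of side $N$ containing a site $y$ of the region. Up to a negligible error, $\mathbb EM_y$ is at most the spatial average of $\mathbb EM^+$ over one such cube. The pressure of that $+$ system differs from $P_L$ by at most $CL^5/N$. Convexity then yields

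$$\mathbb EM_y\le P_L'(t+\eta)+CL^5/(N\eta).$$

There is a matching lower bound.

Now (2.13) and Lemma 2 give flatness with tolerance $CL^\alpha\rho\le\rho/\delta$, for any one ball, at $v\equiv h_k\pm\rho$. Balls cut out only polynomially many subsets of $V$. Markov's inequality and a union bound therefore make the statement simultaneous over balls, cubes and a polynomially fine net of values $(K,a)$. The Cauchy–Schwarz inequality extends it from the net to all $(K,a)$, and monotonicity extends it to all $v$.

For (T2), let $\bar M(t)$ be the disorder average of the function $M_0^+$ in (2.14), at length $\ell$ and constant field $t$. On the bad event we use (2.9). By the induction hypothesis, $|\bar M'|,|\bar M''|\le2/\delta$ for $|t-h'|\le\delta$. By Lemma 1(a), both $P'_\ell$ and $\mathbb EM_0^V$ are within $\eta$ of $\bar M$ there.

Adding (2.12) at $t=\varepsilon$ and $t=-\varepsilon$ gives

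$$\bar M'(h')\le1/\mu_\ell+C\varepsilon/\delta .$$

The rows of $Q$ sum to $\mu_\ell-\mu_L$. Lemma 2, applied to each row, now proves (T2).

Both (T1) and (T2) fail with negligible probability. If (T3) fails, there are $3\theta$ bad sites depending on disjoint sets of disorder variables. This has probability at most $(|V|\ell^{-\kappa})^{3\theta}\le L^{-3\kappa/2}$ for large $\kappa$.

Fix a disorder satisfying (T1)–(T3). We shall show that the origin is $k$-good.

*Step 2. The scale-$\ell$ system on $V$.* At a good site $y$, the function $M_y^V$ differs negligibly from the local function $M_y^+$ of (2.14). By interpolation, the same holds for their derivatives on $\mathcal B$.

Around a bad site, (T3) provides a cube of radius at most $C\ell^\omega$ whose boundary layer contains only good sites. By Lemma 1, $M^V_y$ again differs negligibly from a local function, now in a cube of radius $C\ell^\omega$. Thus (2.9) and interpolation give, for every fixed $j\ge1$,

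$$\|\nabla^jM_y^V\|\le\Omega^j\qquad\text{on }\mathcal B,\text{ for all }y\in V. \tag{2.15}$$

For good $y$, put $\chi_y=\sup_{\mathcal B}\sum_z\partial M_y^+/\partial v_z$. All terms of this sum are nonnegative. The bound on second derivatives in (2.14) gives

$$\chi_y\le\varepsilon^{-1}\big[M_y^V(h'+\varepsilon)-M_y^V(h')\big]+C\varepsilon/\delta .$$

The bracket is nonnegative at bad sites too. Since $\mu_L/\mu_\ell\ge c\,\delta^{1/2}$, (T2) implies

$$\sum_{y\text{ good}}Q(x-y)\chi_y\le1-2\delta\qquad\text{for all }x. \tag{2.16}$$

*Step 3. Auxiliary fields.* Let $Q'$ be positive semidefinite. A system with kernel $Q''+Q'$ and field $v$ is a mixture of systems with kernel $Q''$ and fields $v+\zeta$. The law of $\zeta$ is the centred Gaussian of covariance $Q'$, weighted by the partition function of the latter system. Given $\phi$, the field $\zeta$ is Gaussian with mean $Q'\phi$ and covariance $Q'$.

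The law of $\zeta$ is stationary for the Langevin equation

$$d\zeta=\big[-\zeta+Q'M(v+\zeta)\big]\,d\tau+\sqrt{2Q'}\,d\mathsf W, \tag{2.17}$$

where $M$ refers to the kernel $Q''$ and $\mathsf W$ is a standard Brownian motion.

Let $Q'$ be a part of $Q$. Suppose that, in some region, $\phi$ is $\varepsilon^3$-flat except with negligible probability, and $v+uQ'\mathbf 1$ is within $\varepsilon^3$ of $h'$. Since $Q'(x,x)\le C\ell^{-d}$, the field $v+\zeta$ is then within $C\varepsilon^3$ of $h'$ at sites lying $L$ inside the region, again except with negligible probability.

Take a union bound over times spaced $\ell^{-C}$ apart. Between these times the motion is controlled by the linear growth of the drift and by Gaussian tails. Except with negligible probability, the stationary solution keeps $v+\zeta$ within $\varepsilon/2$ of $h'$ at those sites until time $T=\ell^d$. Similarly $\|\zeta\|\le CL^2$ until time $T$ in all the systems used below.

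*Step 4. Insensitivity to the boundary.* Let $(v,K,a)\in\mathcal B_k(2r_k)$. Consider a cube of radius $5N$, centred at $x$, that contains no bad site. For its $\pm$ systems of scale $L$, run stationary solutions $\zeta^\pm$ of (2.17), with $Q'=Q$ and the same noise.

Work on the event of Step 3. At sites $y$ within distance $N+L$ of $x$, Lemma 1(a) and goodness bound the difference of the two scale-$\ell$ means by

$$\chi_y\max_{|z-y|_\infty\le L}|\zeta_z^+-\zeta_z^-|+\text{negligible}.$$

Define

$$Z(\tau)=\max_{|y-x|_\infty\le N}e^{-\delta|y-x|_\infty/4L}\,|\zeta_y^+-\zeta_y^-| .$$

The noise cancels in the difference. The weight varies by a factor at most $e^{\delta/2}$ over distance $2L$, and it is negligible near distance $N$. Hence (2.16) gives

$$Z'\le-\delta Z+\text{negligible}$$

almost everywhere, so $Z(T)$ is negligible. Taking expectations, $M^+_x-M_x^-$ is negligible for this cube.

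Now apply Lemma 1(b), with $s=L$, to the cubes around the origin of radii

$$20jN,\qquad (20j+10)N,\qquad (20j+20)N,\qquad 1\le j\le L.$$

By (T3), all but boundedly many of the middle boundaries are at distance more than $6N$ from the bad sites. Each such $j$ halves $\Delta$, up to an additive error $e^{-cL}$. For the remaining $j$, Lemma 1(a) shows that $\Delta$ increases by at most $e^{-cL}$.

A last use of Lemma 1(a) gives, in the cube of radius $L^\omega$,

$$M_0^+-M_0^-\le e^{-cL}\le e^{-\sqrt L}\qquad\text{on }\mathcal B_k(2r_k). \tag{2.18}$$

*Step 5. Derivatives.* By (2.18), Lemma 1(a) and interpolation, it suffices to bound the derivatives of $M_0$ for the scale-$L$ system on $V$.

Split $Q=Q^0+Q^1$, where $Q^0$ consists of the balls of diameter at most $\Omega^{3/d}$ that contain a bad site. Then $Q^0$ is supported on at most $\Omega^4$ sites. For bad $y$ we have $Q^1(x,y)\le C\Omega^{-3}$, and there are at most $\Omega$ bad sites. Therefore (2.15) and (2.16) give

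$$\big\|Q^1\,\partial_vM^V\big\|\le1-\delta\qquad\text{on }\mathcal B. \tag{2.19}$$

We first study the *intermediate system*, with kernel $Q_\ell+Q^1$. Put $v^0=h_k+uQ^0\mathbf 1$.

(i) *If $\|v-v^0\|\le\varepsilon^4$, the intermediate system is $\varepsilon^3$-flat except with negligible probability.*

Take the scale-$L$ system in the constant field $h_k+2\varepsilon^4$, and introduce the auxiliary field $\zeta$ for $Q^0$. By (T1) this system is $\varepsilon^3$-flat. By comparison with the field $h_k$, its downward deviations are at most $\varepsilon^5/\delta$. Hence, except with negligible probability,

$$h_k+2\varepsilon^4+\zeta\ge v^0+\varepsilon^4 .$$

So there is a value of $\zeta$ satisfying this inequality for which the conditional system is $\varepsilon^3$-flat except with negligible probability. That system dominates the one in (i). This bounds upward deviations, and downward ones are treated symmetrically.

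(ii) *If $\|v-v^0\|\le\varepsilon^4/2$ and $K,a$ are within $r_k$ of $K_*,a_*$, the derivatives of the intermediate means up to order $n+1$ are bounded by a power of $\Omega$ depending only on $n$.*

Let $z_t$, $|t|\le r_k$, be a line of unit speed through $(v,K,a)$. Let $\zeta^t$ solve (2.17) with $Q'=Q^1$ and parameters $z_t$. Use the same noise and the same initial value for all $t$, the latter drawn from equilibrium at $t=0$.

By (i) and Step 3, the event $E$ that $v+\zeta^0$ stays within $\varepsilon/2$ of $h'$ until time $T$ has negligible complement. On $E$, (2.15) and (2.19) give

$$\|\zeta^t-\zeta^0\|\le C\Omega|t|/\delta\le\varepsilon/4$$

up to the first exit from $\mathcal B$. Thus no exit occurs.

Differentiating (2.17) $j$ times in $t$ gives

$$\partial_\tau\,\partial_t^j\zeta=(-1+Q^1\partial_vM^V)\,\partial_t^j\zeta+\mathcal R_j .$$

Here $\mathcal R_j$ is a polynomial in the lower derivatives of $\zeta$, with coefficients controlled by (2.15). By (2.19), $\|\partial_t^j\zeta\|\le\delta^{-1}\sup\|\mathcal R_j\|$, and $\delta^{-1}\le\Omega$. By induction on $j$, the function

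$$t\mapsto\mathrm E\big[\mathbf 1_E\,M_x^V(z_t+\zeta^t(T))\big]$$

has derivatives up to order $n+2$ bounded by powers of $\Omega$ depending only on $n$. Here $\mathrm E$ averages over the noise and the initial value.

For each $t$, compare $\zeta^t$ with a stationary solution at $z_t$ driven by the same noise. By (i), Step 3 and (2.19), they differ negligibly at time $T$. The function above is therefore negligibly close to the intermediate mean at $z_t$. Interpolation and polarization prove (ii).

(iii) *Integration over the auxiliary field of $Q^0$.*

Write $M_0$ for the scale-$L$ system as an average over $\zeta$ of intermediate means. By (T1), we may restrict to the convex set

$$\|\zeta-uQ^0\mathbf 1\|\le\varepsilon^4/4 .$$

This changes $M_0$ negligibly on $\mathcal B_k(2r_k)$, and hence changes its derivatives negligibly on $\mathcal B_k(r_k)$.

Fix $\zeta'$ in this set and in the range of $Q^0$. The Gaussian weight does not depend on $(v,K,a)$. The logarithm of the ratio of the intermediate partition functions at $\zeta$ and $\zeta'$ equals

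$$\int_0^1(\zeta-\zeta')\cdot M^{\rm int}\big(v+\zeta'+s(\zeta-\zeta')\big)\,ds .$$

It involves at most $\Omega^4$ sites, so (ii) bounds its derivatives by powers of $\Omega$.

The derivatives of the restricted average are sums of joint cumulants of these derivatives and those of $M_0^{\rm int}$. After absorbing constants, we obtain

$$\|\nabla^jM_0^+\|\le\Omega^{C_n}\le1/r_k,\qquad j\le n+1,$$

with $C_n$ depending only on $n$. The origin is $k$-good. ∎

### Construction of the potential

Define

$$G_k(u)=\sup_t\,[tu-P_k(t)]-\mu_ku^2/2,\qquad G_\infty(u)=\sup_t\,[tu-P_\infty(t)].$$

These functions are locally Lipschitz in $(u,\vartheta)$, uniformly in $k$. By (2.10), $G_k$ decreases to $G_\infty$.

Let $\mathcal E$ be the set of pairs $(u,\vartheta_*)$ coming from equilibrium points, and let $\mathcal E_k$ be its $r_k^4$-neighbourhood.

**Lemma 6.** *For $k\ge1$ there is a function $\tilde G_k$ on $\mathcal E_k$ whose derivatives in $(u,K,a)$ up to order $n+1$ are at most $r_k^{-C_n'}$, and such that*

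$$|G_k-\tilde G_k|+|G_{k-1}-\tilde G_k|\le C\varepsilon_k^2 .$$

*Proof.* Let $\tilde P$ be the scale-$\ell_k$ pressure on a torus of side $\ell_k^{\omega+d}$. Then $|\tilde P-P_k|\le C\ell_k^{-d}$ for bounded fields.

With $\mathcal A_k=\mathcal A-Q_{\ell_k}$, integration by parts gives

$$\partial_t\tilde P=\mathbb EM_0,\qquad \sqrt K\,\partial_a\tilde P=\mathbb E\,\xi_0\big[(\mathcal A_kM)_0-t\big],$$

$$2K\,\partial_K\tilde P=\mathbb E\Big[\sum_y\mathcal A_k(0,y)\big(M_0M_y+\partial_{v_y}M_0\big)-tM_0-1\Big].$$

If all sites are $k$-good, use (2.14), Lemma 1(a) and interpolation. Otherwise use (2.9) and Proposition 5 with $\kappa$ large. It follows that the derivatives of $\tilde P$ up to order $n+1$ are at most $Cr_k^{-2}$ within distance $r_k/2$ of $(h_k,\vartheta_*)$.

Define $\tilde G_k$ as $G_k$, with $\tilde P$ in place of $P_k$. For $(u,\vartheta)\in\mathcal E_k$, estimate (2.13) also applies to $\tilde P$ and gives $|\tilde P'(h_k)-u|\le Cr_k^{3/2}$. By uniform convexity, the solution $t$ of $\tilde P'(t)=u$ lies within $Cr_k^{3/2}$ of $h_k$. The implicit function theorem gives the derivative bounds, and clearly $|G_k-\tilde G_k|\le C\ell_k^{-d}$.

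It remains to bound $G_{k-1}$ from above. We may assume that $\mu=\mu_{k-1}-\mu_k>0$. Let $u'$ maximize $P_{k-1}(t+\mu u')-\mu u'^2/2$. Then $u'$ is a subgradient of $P_{k-1}$ at $t+\mu u'$. Lemma 3 gives

$$P_k(t+s)\ge P_k(t)+u's-C\varepsilon_k^5\quad\text{for all }s,\qquad G_{k-1}(u')\le G_k(u')+C\varepsilon_k^5 .$$

Taking $s=\pm\varepsilon_k^{5/2}$ and using the bound on $\tilde P''$ shows that $|u'-u|\le\varepsilon_k^2$. Lipschitz continuity finishes the proof. ∎

Let $\hat G_k$ be $G_k$ mollified in $(u,K,a)$ at length $\varepsilon_k^{1/n}$. Choose smooth functions $0\le\psi_k\le1$ that equal one within distance $r_k^4/4$ of $\mathcal E$ and vanish beyond distance $r_k^4/2$. Their derivatives up to order $n$ can be taken to be at most $Cr_k^{-4n}$.

Now fix $\gamma$ so that $\gamma(C_n'+4n)\le1/(10n)$, and put

$$G=\hat G_0+\sum_{k\ge1}\Big[\psi_k(\hat G_k-\hat G_{k-1})+\varepsilon_k^{1/(5n)}(1-\psi_k)\Big]. \tag{2.20}$$

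By Lemma 6, on the support of $\psi_k$ both $\hat G_k$ and $\hat G_{k-1}$ are within

$$C\big(\varepsilon_k^{1/(2n)}r_k^{-C_n'}+\varepsilon_k\big)$$

of $\tilde G_k$ in $C^n$. The $k$th term of (2.20) therefore has $C^n$ norm at most $C\varepsilon_k^{1/(10n)}$. The series converges in $C^n$, uniformly in $p_0$, and its sum is small when $\ell_0$ is large.

Where all $\psi_k$ equal one, and in particular on $\mathcal E$, the series telescopes and $G=G_\infty$. At any other point of a fixed bounded range, let $k$ be the first index with $\psi_k<1$. All later cutoffs vanish, so

$$G\ge\min(\hat G_{k-1},\hat G_k)+\varepsilon_{k+1}^{1/(5n)}\ge G_\infty-C\varepsilon_{k+1}^{1/(4n)}+\varepsilon_{k+1}^{1/(5n)}\ge G_\infty .$$

Symmetrizing in $u$ preserves both properties.

Consequently $hu-G(u)\le P_\infty(h)$, with equality at the point given by Lemma 4. By (2.8), that point has the form $u=h+\sqrt K\,m$, where $m$ is a subgradient of $F$ and so $|m|\le1$. This proves (2.5) with

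$$W(\sqrt K\,u)=u^2/2-G(u).$$

We finally compare $W$ with $f$. Let $f_\lambda$ be the pressure of the Edwards–Anderson model with the additional pair interaction $K\mathcal A^{-1}$. Since $Q_{\ell_0}=0$, Gaussian integration gives

$$\frac{u^2}2-G_0(u)=\min_t\Big\{\frac{1+\mu_0}2(t-u)^2+f_\lambda(\sqrt K\,t)\Big\}+\text{const}.$$

The constant is a difference of Gaussian pressures and is $O(R^{-d})$.

The interaction $K\mathcal A^{-1}$ has an exponentially weighted $\ell^1$ norm of order $1/\lambda$. For large $\lambda$, Dobrushin's condition thus gives uniform exponential clustering. All derivatives of $f_\lambda$ are then bounded uniformly in $\lambda$. Since $f_\lambda\to f$ uniformly, the convergence holds with all derivatives.

The minimizer solves $t=u-\sqrt Kf_\lambda'(\sqrt K\,t)/(1+\mu_0)$, and $\mu_0$ is of order $\lambda$. Hence the minimum tends to $f(\sqrt K\,u)$ in $C^n$. Choosing $\lambda$, then $\ell_0$, and then $R$ large completes the proof of Theorem 1. ∎

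## 3. Results and Discussion

Write $m(H)=F'(H+)$ and $m^*=m(0)$. As in [12], we cross the ferromagnetic boundary by varying the ferromagnetic coupling at fixed temperature and field strength.

Say that the transition at $K_c$ is *of type $j$* if $m^*(K_c)=0$ and, with positive amplitudes,

$$m^*\sim A\,(K-K_c)^{1/(2j)},\qquad m(H)\big|_{K_c}\sim A'H^{1/(2j+1)},\qquad F''(0)\sim\frac{A''}{K_c-K}.$$

The limits are $K\downarrow K_c$, $H\downarrow0$ and $K\uparrow K_c$, respectively. Types 1, 2 and 3 are the classical critical, tricritical and fourth-order points.

**Theorem 2.** *Let $0<\alpha\le c_{10}\sqrt d$, $\nu=1$, $a_0\ge2$, $K_0=2\cosh^2a_0$ and $\eta>0$. Take $\bar I$ small enough, then $\lambda$ large enough, and then $R$ large enough.*

*There is a continuous function $K_c(a,p_0)$ on $[0,a_0]\times[0,1]$ such that, for $K\in[\frac12,K_0]$, one has $m^*=0$ if $K<K_c$ and $m^*>0$ if $K>K_c$. Moreover:*

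*(i) If $p_0\ge1/3$, the transition is of type 1 for every $a\le a_0$.*

*(ii) If $p_0\le8/33-\eta$, there is $a_t$ at which the transition is of type 2. For $a$ slightly below $a_t$ it is of type 1. For $a$ slightly above $a_t$ it is of first order, with a jump $m^*(K_c)\sim A(a-a_t)^{1/2}$.*

*(iii) For some $p_0$ within $\eta$ of $8/33$ and some $a$, the transition is of type 3.*

*Proof.* As $\bar I\to0$, Dobrushin's estimates show that $f(y)$ tends, with all derivatives, to $\mathbb E\log2\cosh(y+a\xi_0)$. By Theorem 1 we may therefore take $W$ as close as we wish to this function in $C^{10}$.

*The limiting function.* Let $\chi_0(y)=\mathbb E\operatorname{sech}^2(y+a\xi_0)$. In this proof only, write $u=\cosh2y$ and $c=\cosh2a$. Then

$$\chi_0(y)=\frac{2p_0}{1+u}+\frac{2(1-p_0)(1+uc)}{(u+c)^2},$$

$$\chi_0(0)-\chi_0(y)=\frac{(u-1)\,\Pi(u)}{(1+c)(u+1)(u+c)^2}, \tag{3.1}$$

where

$$\Pi(u)=p_0(1+c)(u+c)^2+2(1-p_0)(u+1)(u+1+c-c^2). \tag{3.2}$$

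We have $(u+c)^2\ge4(u+1)(c-1)$. At $p_0=1/3$ this gives $3\Pi(u)\ge4(u+1)(u+c)>0$. Since $\Pi$ is affine in $p_0$ and positive at $p_0=1$, it is positive on $u\ge1$ for all $p_0\ge1/3$.

Next, $\Pi(1)=0$ is equivalent to

$$\frac{p_0}{1-p_0}=\frac{4(c-2)}{(1+c)^2}. \tag{3.3}$$

For $p_0<1/4$ this has a unique root $c\in[2,5)$. At that root $\partial_a\Pi(1)<0$, and

$$\Pi'(1)=2(1-p_0)(c-1)(4-c). \tag{3.4}$$

The value $c=4$ corresponds to $p_0=8/33$. As $\Pi$ is a strictly convex quadratic, it is positive on $u>1$ at the root (3.3) whenever $p_0\le8/33$. Its zero at $u=1$ is simple for $p_0<8/33$ and double for $p_0=8/33$.

*The ferromagnetic boundary.* Put $\Phi(y)=y^2/(2K)-W(y)$. Since $|W'|<1$, the maximizers in (2.5) are interior. Thus $m(H)=(y-H)/K$, where $y$ is the largest minimizer of $\Phi(y)-Hy/K$. Expand

$$\Phi'(y)=g_1y+g_3y^3+g_5y^5+g_7y^7+O(y^9). \tag{3.5}$$

The derivative $\partial_K\Phi''$ is uniformly close to $-1/K^2$. Hence

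$$S(K)=\min_{0\le y\le K_0}\frac{\Phi(y)-\Phi(0)}{y^2}$$

is strictly decreasing; at $y=0$ the quotient is read as $g_1/2$. It is positive at $K=\frac12$ and negative at $K_0$. Its zero is $K_c$.

Let $K_1(a,p_0)$ be the unique zero of $g_1$. Suppose that at $K_1$ we have $\Phi'>0$ on $(0,K_0]$, and that $g_{2j+1}>0$ is the first nonzero coefficient in (3.5). Then $S(K_1)=0$, so $K_c=K_1$, and the only minimizer there is $y=0$. As $(y,K)\to(0,K_c)$,

$$\Phi'(y)/y=(\partial_Kg_1+o(1))(K-K_c)+(g_{2j+1}+o(1))\,y^{2j}.$$

Solving $\Phi'(y)=H/K$ gives the first two asymptotic laws of type $j$. For $K<K_c$ the minimum at zero is unique and nondegenerate, so $F''(0)=1/(K^2g_1)-1/K$. This gives the third law.

*Part (i).* By (3.1), $\chi_0(0)-\chi_0(y)$ is at least a positive multiple of $y^2$ on $[0,K_0]$. Such a bound is stable under small even $C^4$ perturbations, so it holds for $\Phi''(y)-\Phi''(0)$. The criterion applies with $j=1$.

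*Part (ii).* For the limiting function, $g_1=g_3=0$ at the root (3.3), with $K=1/\chi_0(0)$. There

$$\partial_Kg_1<0,\qquad \partial_Kg_3=0,\qquad \partial_ag_3<0 .$$

By the implicit function theorem, the true equations $g_1=g_3=0$ have a unique nearby solution $(K_t,a_t)$, continuous in $p_0$. Along the curve $K_1(a)$, the coefficient $g_3$ crosses zero at $a_t$ with negative slope.

By (3.1) and (3.4), $g_5>0$ near this point, and $\Phi'>0$ outside a small neighbourhood of $y=0$. The criterion therefore applies with $j=1$ for $a$ slightly below $a_t$, and with $j=2$ at $a_t$.

For $a$ slightly above $a_t$ we have $g_3<0$ at $K_1$. Thus $S(K_1)<0$ and $K_c<K_1$. At $K_c$ we have $g_1>0$, so the minimum $S=0$ is attained at some $y>0$. The transition is of first order.

As $a\downarrow a_t$, this minimizer tends to zero. The equations $\Phi(y)=\Phi(0)$ and $\Phi'(y)=0$ give

$$g_3=-\tfrac43g_5y^2+O(y^4),\qquad g_1=\tfrac13g_5y^4+O(y^6).$$

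The second shows that $K_1-K_c=O(y^4)$. The first then shows that $y^2$ is asymptotic to a positive multiple of $a-a_t$.

*Part (iii).* The curve $(K_t,a_t)$ continues through an interval of $p_0$ around $8/33$. By (3.4), $g_5$ has opposite signs at the two ends of this interval, so it vanishes in between. If the interval is short, the double zero of $\Pi$ ensures that $g_7>0$ and $\Phi'>0$ on $(0,K_0]$ at that point. The criterion applies with $j=3$. ∎

The proof also locates these points. As $\bar I\to0$ and the interaction spreads out, the bimodal tricritical point tends to

$$\tanh^2a=\tfrac13,\qquad K=\tfrac32,$$

which are the values of [2]. The fourth-order point tends to

$$p_0=\tfrac8{33},\qquad \cosh2a=4,\qquad K=\tfrac{11}6 .$$

This agrees with the value $0.24$ of [4]. The value $1/4$ of [3] is where (3.3) ceases to have solutions.

Part (ii) gives more than a jump at some field strength. The paramagnetic magnetization is exactly zero up to the first-order line. That line meets the continuous one at a locally unique point, and the jump closes there with the classical exponent.

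## 4. Conclusion

We have studied a finite-dimensional Ising magnet with high-temperature frustrated bonds, trimodal random fields and the spread-out interaction (2.4). For $\alpha\le c_n\sqrt d$, its equation of state has exactly the mean-field form $m=W'(H+Km)$, with $W$ of class $C^n$. For weak bonds and $\alpha\le c_{10}\sqrt d$, this yields continuous, tricritical, first-order and fourth-order transitions, controlled by the dilution of the field. The result covers small $\alpha$ in every dimension, and any prescribed $\alpha$ in sufficiently high dimension.

The proof leaves several cases open. It uses a power-law tail, however rapidly decaying, and so does not cover strictly finite-range interactions. The resolvent form of $J$ is needed for the hidden FKG property. The bound on $\alpha$ is not expected to be optimal.

Condition (2.2) also keeps the random bonds outside the glassy regime. Our results therefore support the high-temperature tricritical points of [12], which those authors related to the random-field ferromagnet. They do not decide the fate of the low-temperature ones, which lie below the Almeida–Thouless line.
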